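# Sample size analysis for probabilities of causation in perturbed populations: a bias-corrected bootstrap approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp bounds on probabilities of causation (PoCs) are built from maxima and minima of affine functions of experimental and observational probabilities. Delta-method sample sizes for them are often defended on the ground that ties have measure zero. We study how far this argument extends when the number $d$ of probabilities grows. A population is perturbed by independent Dirichlet noise around an unknown center. All Dirichlet parameters are at least $3$, and each concentration is at most $\tau\le1$ times the corresponding sample size. Let $\sigma$ be the worst-case delta-method standard error. For any number of affine pieces and $1\le p\le2$, a bias-corrected Bayesian bootstrap has $L^p$ error, averaged over the perturbation, of order at most
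$$\sigma\bigl(1+\sqrt{\tau d}\,\min\{1,\tau\sqrt d\}^{1/p}\bigr).$$
For experiments with many binary arms, we construct maxima of affine functions for which no estimator does better. Up to logarithms, these can be sharp bounds on linear combinations of PoCs. The sharp thresholds for delta-method accuracy are therefore $1/\tau\asymp d^{2/3}$ in mean absolute error and $1/\tau\asymp d^{3/4}$ in root mean square error, while the plug-in estimator needs $1/\tau\gtrsim d$. At a fixed confidence level, the delta-method margin of error is asymptotically attained if $1/\tau\gg d^{2/3}$ and can be unattainable if $1/\tau\ll d^{3/5}$.

## 1 Introduction

Probabilities of causation (PoCs) describe how one individual would respond to different treatments (Pearl, 1999). Their linear combinations, called benefit functions, are the objectives of unit selection (Li and Pearl, 2019). Data usually determine only an interval for these quantities. Tian and Pearl (2000) found the sharp intervals for binary variables, and Shu and Li (2026) proved the sharpness of closed forms for several multi-valued families. With experimental data alone, a general benefit function leads to a multi-marginal transport problem (Gao et al., 2024).

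Cheng et al. (2026) asked how many samples are needed to estimate such a bound. They wrote its numerator as a finite maximum or minimum of affine functions and obtained a sample size from the delta method. Their normal approximation requires a unique active piece. They suggest that it applies most of the time, since ties occur on a null set, and that the approach extends to multi-valued variables. These two suggestions are in tension. With $d$ probabilities there can be exponentially many pieces, and nearly every population can lie within sampling error of a tie.

Existing theory does not settle the matter. At ties, regular estimation is impossible (Hirano and Porter, 2012), and the usual bootstrap and posterior intervals lose their validity (Fang and Santos, 2019; Kitagawa et al., 2020). In growing dimension, the worst-case error for the $\ell_1$ norm of a Gaussian mean exceeds the delta-method standard error by a factor of order $\sqrt{d/\log d}$, whatever the sample size (Cai and Low, 2011). The closest positive results assume smoothness. For three times differentiable functionals, Lin et al. (2024) show that the jackknife lowers the required sample size from $d^2$ to about $d^{3/2}$. Koltchinskii and Zhilova (2021) find the smoothness needed for efficient estimation in Gaussian models.

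In this paper, we assume no differentiability and no gap between pieces. We instead perturb the population slightly and require a guarantee for every center of the perturbation. This is smoothed analysis in the sense of Spielman and Teng (2004). Minimax risks of this kind were considered by Chen et al. (2016), and our family of perturbations is close to the imprecise Dirichlet model of Walley (1996). Writing $\tau$ for the ratio of the Dirichlet concentration to the sample size, and assuming that all Dirichlet parameters are at least $3$, we obtain the following.

- We give an explicit estimator whose error bound does not depend on the number of pieces (Theorem 1). It does not use the center of the perturbation.
- If $\tau d^{2/3}\to0$, the delta-method margin of error is asymptotically valid with its exact normal quantile, and a shifted bootstrap interval is calibrated (Theorem 2).
- For experiments with many binary arms, we prove a matching lower bound for all estimators under $L^p$ loss, $1\le p\le2$ (Theorem 3). At a fixed confidence level our lower bound has exponent $3/5$, so a gap to $2/3$ remains for that criterion.

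## 2 Preliminaries

The data consist of independent samples indexed by $s$, for example one per experimental arm and one observational sample. Sample $s$ contains $n_s$ independent draws from a probability vector $\theta_s$ on $d_s\ge2$ cells. Write $N_s$ for the counts, $\hat\theta_s=N_s/n_s$, $\theta=(\theta_s)_s$ and $d=\sum_sd_s$.

By linear programming duality, the sharp lower bound on a linear combination of unconditional PoCs has the form
$$F(\theta)=\max_{1\le j\le J}\{a_j^\top\theta+b_j\}.\tag{1}$$
See Lemma 1 of Cheng et al. (2026). Upper bounds are covered by changing signs. We use (1) to define $F$ outside the simplices as well, and write $a(x)$ for the slope of the first active piece at $x$.

**Definition 1 (Delta-method standard error).** Let $\operatorname{osc}(a_{js})$ be the largest minus the smallest coefficient of $a_j$ on sample $s$. Set
$$\sigma^2=\max_j\max_\theta\operatorname{Var}_\theta(a_j^\top\hat\theta)=\max_j\sum_s\frac{\operatorname{osc}(a_{js})^2}{4n_s}.$$

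We assume $\sigma>0$. The delta-method sample size for margin $\varepsilon$ solves $z_{1-\alpha/2}\,\sigma=\varepsilon$. For vectors $h$ whose entries sum to zero within each sample, define the norm $\|h\|^2=\sum_sn_s|h_s|_1^2$. By Cauchy–Schwarz,
$$|a_j^\top h|\le\sum_s\tfrac12\operatorname{osc}(a_{js})|h_s|_1\le\sigma\|h\|.\tag{2}$$
Thus $F$ is convex and $\sigma$-Lipschitz for this norm.

**Definition 2 (Perturbed population).** $\mathcal P(\tau)$ is the set of laws $\Pi=\bigotimes_s\operatorname{Dir}(\beta_s)$ such that
$$\beta_{si}\ge3\quad\text{for all }s,i,\qquad\kappa_s:=\sum_i\beta_{si}\le\tau n_s\quad\text{for all }s.$$
The center of $\Pi$ is $\theta^\circ_s=\beta_s/\kappa_s$, and we write $\tau_s=\kappa_s/n_s$.

Under $\Pi$, a cell probability has relative standard deviation at most $\beta_{si}^{-1/2}$. Unless stated otherwise, probabilities and the norms $\|X\|_p=(E|X|^p)^{1/p}$ refer to drawing $\theta\sim\Pi$ and then drawing the data.

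**Definition 3 (Estimators).** Given the data, let $\theta^*_s\sim\operatorname{Dir}(N_s)$ independently, with mass zero on empty cells. This is the Bayesian bootstrap of Rubin (1981). Let $M_1$ be the conditional mean of $F(\theta^*)$, and let $\hat F_u$ be its conditional $u$-quantile. For an integer $q\ge2$ dividing every $n_s$, let $M_q$ be the same mean computed from the first $n_s/q$ observations of each sample. Define
$$\hat b=\frac{M_q-M_1}{q-1},\qquad T_q=M_1-\hat b,\qquad T_q^{\rm med}=\hat F_{1/2}-\hat b.$$

The correction $\hat b$ is the subsample extrapolation of Quenouille (1949), applied to the bootstrap mean.

Throughout, $c$ and $C$ are positive absolute constants, and $\Phi$ is the standard normal distribution function. Besides textbook inequalities, we use four known results.

**(F1)** If $X\sim\operatorname{Dir}(\beta)$ and $g$ is Lipschitz, then
$$\operatorname{Var}g(X)\le\frac1{\sum_i\beta_i}\,E\sum_iX_i\Bigl(\partial_ig-\sum_lX_l\partial_lg\Bigr)^2$$
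(Shimakura, 1977; Stannat, 2000). For a product of Dirichlet laws, the right-hand sides add.

**(F2)** If $X$ has a log-concave law, then $E\|X\|^4\le C(E\|X\|^2)^2$ for every norm (Borell, 1974).

**(F3)** Suppose $\mu$ has density $e^{-U}$ on a convex set and $h^\top\nabla^2U\,h\ge\|h\|^2$ for some norm. If $g$ is $1$-Lipschitz for that norm and has median $m$, then $\mu(g>m+t)\le1-\Phi(t)$ for $t>0$. On a line this follows from Bakry and Ledoux (1996). The localisation principle transfers it to every norm and dimension (Milman and Sodin, 2008, Section 2.1 and Lemma 2.1).

**(F4)** Let $X_b$ be independent real variables and put $\rho_b=1-\sup_tP(t\le X_b\le t+\eta)$. Then $\sup_tP(t\le\sum_bX_b\le t+\eta)\le C(\sum_b\rho_b)^{-1/2}$ (Rogozin, 1961).

## 3 Main Results

For $1\le p\le2$, put
$$\Psi_p(\tau,d)=\sqrt{\tau d}\,\min\{1,\tau\sqrt d\}^{1/p}.$$
For $\tau\le1$, this quantity is bounded exactly when $\tau d^{(p+1)/(p+2)}$ is bounded.

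### 3.1 Adequate sample sizes

Fix $\Pi\in\mathcal P(\tau)$. Let $S_t$ be the map that stretches a point away from the center, and let $\varphi$ record the value of $F$ along the stretch:
$$(S_tx)_s=\theta^\circ_s+(1+t\tau_s)(x_s-\theta^\circ_s),\qquad\varphi(t)=F(S_t\theta).$$
The random function $\varphi$ is convex, and our target is $\varphi(0)$. We first show that $M_1$ and $M_q$ estimate $\varphi(1)$ and $\varphi(q)$, although neither uses $\Pi$.

**Lemma 1 (The bootstrap is close to a stretched posterior).** Let $\tau>0$. Given $N$, one can couple $\theta^*$ with a posterior draw $\theta'\sim\bigotimes_s\operatorname{Dir}(N_s+\beta_s)$ so that
$$E|F(S_1\theta')-F(\theta^*)|\le\sigma\bigl(4\tau\sqrt d+\sqrt{5\tau}\bigr).\tag{3}$$
Moreover, for $t\in\{1,q\}$,
$$\|M_t-\varphi(t)\|_2\le\sigma\sqrt t\,\bigl(1+5t\tau\sqrt d\bigr).\tag{4}$$

*Proof.* We construct the coupling independently in each sample. Given $N$, take independent unit-scale gamma variables $G^*_{si}$ and $G^\circ_{si}$ with shapes $N_{si}$ and $\beta_{si}$. Let $\theta_s^*$, $\xi_s$ and $\theta_s'$ be the normalizations of $G_s^*$, $G_s^\circ$ and $G_s^*+G_s^\circ$. Put
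$$R_s=(1+\tau_s)\frac{\sum_iG^*_{si}}{\sum_i(G^*_{si}+G^\circ_{si})}.$$
Given $N$, the variables $\theta_s^*,\xi_s,R_s$ are independent, with $E\xi_s=\theta_s^\circ$, $ER_s=1$ and $\operatorname{Var}R_s\le\tau_s/n_s=\tau_s^2/\kappa_s$. Let
$$\Gamma=E[F(S_1\theta')-F(\theta^*)\mid N].$$

*Step 1.* The difference $\zeta=S_1\theta'-\theta^*$ equals
$$\zeta_s=(R_s-1)(\theta_s^*-\theta_s^\circ)+(1+\tau_s-R_s)(\xi_s-\theta_s^\circ).$$
Given $(N,\theta^*)$, its blocks are independent and centered, and
$$\operatorname{Var}(a_{js}^\top\zeta_s)\le\operatorname{osc}(a_{js})^2\Bigl(\frac{\tau_s}{n_s}+\frac{\tau_s^2(1+1/\kappa_s)}{4(\kappa_s+1)}\Bigr)=5\tau_s\frac{\operatorname{osc}(a_{js})^2}{4n_s}.$$
By convexity, $F(S_1\theta')-F(\theta^*)-a(\theta^*)^\top\zeta$ is nonnegative, and its mean given $N$ is $\Gamma$. Hence
$$\Gamma\ge0,\qquad E|F(S_1\theta')-F(\theta^*)|\le E\Gamma+\sigma\sqrt{5\tau}.\tag{5}$$

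*Step 2.* To bound $\Gamma$ from above, we condition in the other direction. Let $\tilde\theta_s=\hat\theta_s+R_s(\theta_s^*-\hat\theta_s)$. Since $E|\theta_s^*-\hat\theta_s|_1^2\le d_s/n_s$, we have $E\|\tilde\theta-\theta^*\|^2\le\tau^2d$.

Let $\mu=E[\theta'\mid N]$. Then $S_1\mu=\hat\theta$, so $(S_1\theta')_s=\hat\theta_s+(1+\tau_s)(\theta'_s-\mu_s)$. The beta variable $G^*_{si}/(G^*_{si}+G^\circ_{si})$ is independent of $\theta'$ given $N$. Therefore
$$E[R_s\theta^*_{si}\mid\theta',N]=(1+\tau_s)\frac{N_{si}}{N_{si}+\beta_{si}}\theta'_{si}=(S_1\theta')_{si}-r_{si},$$
where
$$r_{si}=(1+\tau_s)\frac{\beta_{si}}{N_{si}+\beta_{si}}(\theta'_{si}-\mu_{si}).$$
Summing over $i$ gives $E[R_s\mid\theta',N]=1-\sum_ir_{si}$. Thus $\bar\theta=E[\tilde\theta\mid\theta',N]$ satisfies
$$\bar\theta_s=(S_1\theta')_s-r_s+\Bigl(\sum_ir_{si}\Bigr)\hat\theta_s.$$
Appendix A.1 shows that $n_sE|r_s|_1^2\le\frac32\tau_s^2d_s$. Hence $E\|\bar\theta-S_1\theta'\|^2\le6\tau^2d$. Jensen's inequality gives $E[F(\tilde\theta)\mid N]\ge E[F(\bar\theta)\mid N]$, so by (2),
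$$\Gamma\le\sigma E\bigl[\|\tilde\theta-\theta^*\|+\|\bar\theta-S_1\theta'\|\bigm|N\bigr].$$
It follows that $\|\Gamma\|_2\le4\sigma\tau\sqrt d$. With (5), this proves (3).

*Step 3.* By (F1),
$$\operatorname{Var}(F(S_1\theta')\mid N)\le\max_j\sum_s\frac{(1+\tau_s)^2\operatorname{osc}(a_{js})^2}{4(n_s+\kappa_s)}\le(1+\tau)\sigma^2.$$
The pairs $(\theta,N)$ and $(\theta',N)$ have the same law. Therefore $\|M_1-\varphi(1)\|_2\le\sigma\sqrt{1+\tau}+\|\Gamma\|_2$, which gives (4) for $t=1$. Passing to the subsamples replaces $(\sigma,\tau,S_1)$ by $(\sigma\sqrt q,q\tau,S_q)$ and gives the case $t=q$. ∎

It remains to extrapolate linearly from $\varphi(1)$ and $\varphi(q)$ to $\varphi(0)$. The slope of $\varphi$ only increases, while its distribution hardly changes. Together these two facts force the increase to be small on average.

**Lemma 2 (Extrapolation error).** Let
$$e=\frac{\varphi(q)-\varphi(1)}{q-1}-\bigl(\varphi(1)-\varphi(0)\bigr).$$
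For $1\le p\le2$, we have $\|e\|_p\le C\sigma\sqrt{\tau d}\,\min\{1,q\tau\sqrt d\}^{1/p}$.

*Proof.* Define $V(x)=(\tau_s(x_s-\theta_s^\circ))_s$, and write $V=V(\theta)$ and $W=\|V\|$. Then $S_t\theta=\theta+tV$. Since $E|\theta_s-\theta_s^\circ|_1^2\le d_s/\kappa_s$, (F2) gives
$$EW^2\le\tau d,\qquad EW^4\le C(\tau d)^2.\tag{6}$$
By convexity and (2),
$$0\le e\le\bigl(a(S_q\theta)-a(\theta)\bigr)^\top V\le2\sigma W.\tag{7}$$
This proves the lemma when $q\tau\sqrt d\ge1$.

Suppose $q\tau\sqrt d<1$, and put $g(x)=\|V(x)\|^{p-1}a(x)^\top V(x)$. We have $\|V(S_q\theta)-V\|\le q\tau W$ and $W\le\|V(S_q\theta)\|\le(1+q\tau)W$. Hence (7) yields
$$W^{p-1}e\le g(S_q\theta)-g(\theta)+3q\tau\sigma W^p.$$
Let $\pi_0$ and $\pi_q$ be the densities of $\theta$ and $S_q\theta$. Appendix A.2 shows that $\int(\sqrt{\pi_q}-\sqrt{\pi_0})^2\le2q^2\tau^2d$. Both $|g(\theta)|$ and $|g(S_q\theta)|$ are at most $4\sigma W^p$. By Cauchy–Schwarz and (6),
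$$Eg(S_q\theta)-Eg(\theta)=\int g\,(\sqrt{\pi_q}+\sqrt{\pi_0})(\sqrt{\pi_q}-\sqrt{\pi_0})\le C\sigma(\tau d)^{p/2}\,q\tau\sqrt d.$$
The result follows from $e^p\le(2\sigma W)^{p-1}e$. ∎

**Theorem 1.** Let $0<\tau\le1$ and $1\le p\le2$, and let $q\ge2$ divide every $n_s$. For every $F$ of the form (1) and every $\Pi\in\mathcal P(\tau)$,
$$\|T_q-F(\theta)\|_p\le\sigma\Bigl(1+Cq^{-1/2}+Cq^{3/2}\,\Psi_p(\tau,d)\Bigr).$$

*Proof.* Write $\Psi=\Psi_p(\tau,d)$. If $\tau\sqrt d\ge1$, then $\tau\sqrt d\le\sqrt{\tau d}=\Psi$. Otherwise $\tau^2d\le\tau^{3/2}d\le\Psi$. In both cases,
$$\sqrt q\,\tau\sqrt d\le\sqrt q\,\Psi+\sqrt{q\Psi}\le q^{-1/2}+2q^{3/2}\Psi.\tag{8}$$
Next,
$$\hat b-\bigl(\varphi(1)-\varphi(0)\bigr)=e+\frac{(M_q-\varphi(q))-(M_1-\varphi(1))}{q-1}.$$
By Lemma 2, (4) and (8),
$$\|\hat b-(\varphi(1)-\varphi(0))\|_p\le C\sigma\bigl(q^{-1/2}+q^{3/2}\Psi\bigr).\tag{9}$$
Finally, $T_q-\varphi(0)=[M_1-\varphi(1)]-[\hat b-(\varphi(1)-\varphi(0))]$. Apply (4), (8) and (9). ∎

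If $\Psi_p\to0$ and $q\to\infty$ slowly, the error is at most $(1+o(1))\sigma$. The divisibility condition is mild, since rounding $n_s$ up to a multiple of $q$ increases it by a factor of at most $1+q\tau/6$. The choice $q=2$ needs no tuning and gives the following sample size.

**Corollary 1.** Fix allocation ratios, so that $n_s=\varrho_sn$ and $\sigma^2=v/n$, and assume each $n_s$ is even. Let the Dirichlet parameters be at least $3$, and put $\kappa=\max_s\kappa_s/\varrho_s$ and $n_0=\sqrt{v\kappa d}/\varepsilon$. For $1\le p\le2$, the $L^p$ error of $T_2$ is at most $\varepsilon$ whenever $n\ge\kappa$ and
$$n\ge C\Bigl(\frac v{\varepsilon^2}+\min\Bigl\{n_0,\ n_0^{\frac p{p+1}}\bigl(\kappa\sqrt d\bigr)^{\frac1{p+1}}\Bigr\}\Bigr).$$

*Proof.* With $\tau=\kappa/n$ we have $\sigma\Psi_p=\varepsilon(n_0/n)\min\{1,\kappa\sqrt d/n\}^{1/p}$. Apply Theorem 1. ∎

**Remark 1 (The plug-in estimator).** The remainder $F(\hat\theta)-F(\theta)-a(\theta)^\top(\hat\theta-\theta)$ is nonnegative. Since $\hat\theta=E[S_1\theta\mid N]$, Jensen's inequality and (6) bound its mean by $E[\varphi(1)-\varphi(0)]\le\sigma\sqrt{\tau d}$. So the plug-in estimator has mean absolute error at most $\sigma(1+\sqrt{\tau d})$, and its linearization is valid when $\tau d\to0$.

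This condition cannot be relaxed. Take $k$ binary arms of size $n$ with independent $\operatorname{Beta}(3,4)$ success probabilities $\theta_x$, and let $F$ be a fine tangent-plane approximation of $\sum_x(\theta_x-\frac12)^2$. Then $\sigma^2\le k/(4n)$, while the bias is arbitrarily close to $3k/(14n)\ge c\sigma\sqrt{\tau d}$.

We now turn to margins of error at a prescribed confidence level. No normal limit is assumed or asserted.

**Theorem 2.** Consider any sequence of designs, functions $F$ of the form (1), and laws $\Pi\in\mathcal P(\tau)$. Suppose $q$ divides every $n_s$, $q\to\infty$ and $q\tau d^{2/3}\to0$. Fix $\alpha\in(0,1)$.

1. We have $\limsup P\bigl(|T_q^{\rm med}-F(\theta)|>z_{1-\alpha/2}\,\sigma\bigr)\le\alpha$.
2. Let $CI(\gamma)=[\hat F_{\alpha/2}-\hat b-\gamma\sigma,\ \hat F_{1-\alpha/2}-\hat b+\gamma\sigma]$. For every fixed $\gamma>0$,
$$\limsup P\bigl(F(\theta)\in CI(-\gamma)\bigr)\le1-\alpha\le\liminf P\bigl(F(\theta)\in CI(\gamma)\bigr).$$

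*Proof.* We have $q^{3/2}\Psi_1\le(q\tau d^{2/3})^{3/2}\to0$ and $\tau\sqrt d\to0$. By (9) and (3),
$$F(\theta)=F(S_1\theta)-\hat b+o_P(\sigma),\qquad F(S_1\theta')=F(\theta^*)+o_P(\sigma).\tag{10}$$
Given $N$, the variable $F(\theta^*)$ lies in $[\hat F_{\alpha/2},\hat F_{1-\alpha/2}]$ with probability at least $1-\alpha$, and in its interior with probability at most $1-\alpha$. The quantiles depend only on $N$, and $(\theta,N)$ has the law of $(\theta',N)$. Part 2 therefore follows from (10).

For part 1, fix $\gamma>0$. Let $\nu_{si}=(N_{si}+\beta_{si}-1)/(n_s+\kappa_s-d_s)$ be the posterior mode. Inside the product of simplices, define the convex set
$$K=\Bigl\{x:\ \sum_ix_{si}^2/\nu_{si}\le1+\gamma\ \text{ for all }s\Bigr\}.$$
Appendix A.3 shows that $P(\theta'\notin K\mid N)\le C\tau^2d/\gamma^2$, which tends to zero. Let $U$ be the negative log posterior density. On $K$, Cauchy–Schwarz gives
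$$h^\top\nabla^2U(x)\,h\ge\sum_sn_s\sum_i\frac{\nu_{si}h_{si}^2}{x_{si}^2}\ge\sum_s\frac{n_s|h_s|_1^2}{\sum_ix_{si}^2/\nu_{si}}\ge\frac{\|h\|^2}{1+\gamma}.$$
The function $F\circ S_1$ is $(1+\tau)\sigma$-Lipschitz. Let $m=m(N)$ be its median under the posterior conditioned on $K$, and put $\sigma'=(1+\tau)\sqrt{1+\gamma}\,\sigma$. By (F3), for either sign and each $t>0$,
$$P\bigl(\pm(F(S_1\theta')-m)>t\sigma'\mid N\bigr)\le1-\Phi(t)+o(1).\tag{11}$$
Take $t=\gamma$ and use (10). With probability tending to one, each of the events $\pm(F(\theta^*)-m)>2\gamma\sigma'$ has conditional probability below $1/2$, and then $|\hat F_{1/2}-m|\le2\gamma\sigma'$. Using (10) and (11) again,
$$\limsup P\bigl(|T_q^{\rm med}-F(\theta)|>(t+3\gamma)\sigma'\bigr)\le2(1-\Phi(t)).$$
For $t<z_{1-\alpha/2}$ and small $\gamma$, the threshold is eventually below $z_{1-\alpha/2}\sigma$. Letting $t\uparrow z_{1-\alpha/2}$ completes the proof. ∎

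### 3.2 Necessary sample sizes

Consider an experiment with $k\ge2$ treatments, a binary outcome and $n\ge7$ units per arm. We now write $\theta_x=P(Y_x=1)$. Here $d=2k$, and we take $\tau=7/n$. Let $\mathcal B\subset\mathcal P(\tau)$ consist of the product laws in which every $\theta_x$ is either $\operatorname{Beta}(3,4)$ or $\operatorname{Beta}(4,3)$.

A benefit function assigns a payoff $f(y)$ to each response type $y\in\{0,1\}^k$. Its mean is a linear combination of PoCs, with sharp lower bound
$$L_f(\theta)=\min\bigl\{Ef((Y_x)_x):\ P(Y_x=1)=\theta_x\text{ for all }x\bigr\}.$$

Form $D$ disjoint groups of arms of equal size. Give the arms of each group the same list of weights $w_j\ge0$, with $\sum_jw_j\le1$. Define
$$u_g(\theta)=\sum_jw_j\bigl(\theta_{gj}-\tfrac12\bigr)\in\bigl[-\tfrac12,\tfrac12\bigr],\qquad\omega=\sum_jw_j^2,\qquad\lambda=D\omega,\qquad Q(u)=2\sum_gu_g^2.$$
The simplest choice has one arm of weight $1$ per group, so that $\lambda=k$.

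The next lemma hides a codeword in the center of the perturbation. With probability of order $\min\{1,\sqrt\lambda/n\}$, the codeword is visible in $\theta$ but not in the data. The proof uses the truncated second-moment argument for soft covering (Wyner, 1975; Han and Verdú, 1993; Hayashi, 2006).

**Lemma 3 (A hard function).** Suppose $\lambda\ge C$ and $\lambda/n\ge C\log\lambda$. There are a function $G$ on $[-\frac12,\frac12]^D$ and a mixture $\bar\Pi$ of laws in $\mathcal B$ with the following properties. The function $G$ is $2$-Lipschitz in each coordinate, $G+Q$ is convex, and every estimator $T$ satisfies
$$P_{\bar\Pi}\bigl(|T-G(u(\theta))|\ge c\lambda/n\bigr)\ge c\min\{1,\sqrt\lambda/n\}.$$

*Proof.* Let $P_0$ be the joint law of $(\theta,N)$ when the $\theta_x$ are independent $\operatorname{Beta}(3,3)$. For $v\in\{-1,1\}^D$, let $P_v$ have density $\prod_g(1+v_gu_g)$ with respect to $P_0$. This density is affine in each $\theta_x$ and positive on the cube. It is therefore a positive combination of the products $\prod_x\theta_x^{y_x}(1-\theta_x)^{1-y_x}$, and so is the constant $1$. Thus the priors of $P_v$ and $P_0$ are mixtures of laws in $\mathcal B$.

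Put $\hat u_g=E_0[u_g\mid N]$. The log likelihood ratios of $P_v$ to $P_0$, based on $\theta$ and on $N$ respectively, are
$$A_v=\sum_g\log(1+v_gu_g),\qquad B_v=\sum_g\log(1+v_g\hat u_g).$$
By symmetry, the law of $(A_v,B_v)$ under $P_v$ does not depend on $v$. The beta-binomial moments are
$$E_0(u_g-\hat u_g)^2=\frac{3\omega}{14(n+6)},\qquad E_0\hat u_g^2=\frac{n\omega}{28(n+6)}.$$

*Step 1: the information gap.* The function $\psi(x)=(1+x)\log(1+x)$ has second derivative in $[\frac23,2]$ on $[-\frac12,\frac12]$. Taylor's formula around $\hat u_g$ gives
$$\Delta:=E_v(A_v-B_v)=D\,E_0[\psi(u_1)-\psi(\hat u_1)]\asymp\lambda/n.$$
Within one group, the density of $P_v$ with respect to $P_0$ lies in $[\frac12,\frac32]$, and $\log(1+x)$ has derivative in $[\frac23,2]$. Consequently $\operatorname{Var}_v(A_v-B_v)\le C\Delta$ and $\operatorname{Var}_vB_v\asymp\lambda$. Both variables are sums of independent bounded terms.

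Let $\bar B=E_vB_v\ge0$ and $\mathcal E_v=\{\bar B\le B_v\le\bar B+\Delta/4\}$. The Bernstein and Berry–Esseen inequalities give
$$P_v(A_v-B_v<3\Delta/4)\le e^{-c\Delta},\qquad p_0:=P_v(\mathcal E_v)\ge c\min\{1,\Delta/\sqrt\lambda\}.\tag{12}$$
The Berry–Esseen error $C/\sqrt\lambda$ is absorbed because $\Delta$ and $\lambda$ exceed a large constant.

*Step 2: the code.* Set $R=\bar B+\Delta/2$. Draw a list $\mathcal C$ of $\lceil e^R\rceil\le2e^R$ independent uniform sign vectors, and define
$$H(N)=\frac1{|\mathcal C|}\sum_{v\in\mathcal C}e^{B_v}\mathbf 1_{\mathcal E_v}.$$
Its mean $\bar H(N)$ over the choice of $\mathcal C$ is at most $1$, because $e^{B_v}$ averages to $1$ over $v$. Also,
$$E_{\mathcal C}E_0(H-\bar H)^2\le e^{-R}E_0\bigl[e^{2B_v}\mathbf 1_{\mathcal E_v}\bigr]\le e^{-R+\bar B+\Delta/4}=e^{-\Delta/4}.$$
Fix a list with $E_0|H-\bar H|\le e^{-\Delta/8}$. Let $P_1$ be the law obtained by drawing $v$ uniformly from $\mathcal C$ and then using $P_v$. Let $\bar\Pi$ be the prior of $(P_0+P_1)/2$, and define
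$$G(u)=\max\Bigl\{R+\frac\Delta8,\ \max_{v\in\mathcal C}\sum_g\log(1+v_gu_g)\Bigr\}.$$
On $[-\frac12,\frac12]$, the functions $\log(1\pm x)$ are $2$-Lipschitz and have second derivative at least $-4$. This gives the two stated properties of $G$.

*Step 3: testing.* By Markov's inequality and a union bound, $P_0(G>R+\Delta/8)\le2e^{-\Delta/8}$. Under $P_1$, the events $\mathcal E_v$ and $A_v-B_v\ge3\Delta/4$ together imply $G\ge R+\Delta/4$. Let $\mathcal T=\{T\ge R+3\Delta/16\}$. Then
$$P_1(\mathcal T\cap\mathcal E_v)=E_0[H\mathbf 1_{\mathcal T}]\le P_0(\mathcal T)+e^{-\Delta/8}.$$
It follows that
$$P_0(|T-G|\ge\Delta/16)\ge P_0(\mathcal T)-2e^{-\Delta/8},$$
$$P_1(|T-G|\ge\Delta/16)\ge p_0-P_0(\mathcal T)-e^{-\Delta/8}-e^{-c\Delta}.$$
Since $\Delta$ exceeds a large multiple of $\log\lambda$, (12) shows that these two probabilities sum to at least $p_0/2$. ∎

The next lemma realizes such convex functions as sharp causal bounds. The idea is to couple the potential outcomes by rounding with error feedback.

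**Lemma 4 (Realization by a benefit function).** For $k\ge C$, there is a grouping with $\lambda\asymp k/\log^3k$ for which the following holds. Let $F_0$ be convex on $[-\frac12,\frac12]^D$ and $4$-Lipschitz in each coordinate, and put $f(y)=F_0(u(y))$. Then $L_f$ has a representation (1) with $\sigma\le2\sqrt{\lambda/n}$, and under every law in $\mathcal B$,
$$\|L_f(\theta)-F_0(u(\theta))\|_2\le8/k.$$

*Proof.* Give each group $L=\lceil2\log_2k\rceil$ levels of $h=\lceil C\log k\rceil$ arms. An arm at level $\ell$ has weight $2^{-\ell}/h$. Then $\omega\asymp1/h$, and $D=\lfloor k/(hL)\rfloor$ gives the stated order of $\lambda$. Unused arms do not enter $f$.

The function $L_f$ is convex and polyhedral. To change $\theta_x$ by $\delta$, flip $Y_x$ on an event of probability $|\delta|$. This changes $Ef$ by at most $4w_x|\delta|$, where $w_x$ is the weight of arm $x$. Hence the pieces of $L_f$ that are active on open sets have $x$-th slope at most $4w_x$ in absolute value, and $\sigma^2\le4\lambda/n$.

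Jensen's inequality gives $L_f(\theta)\ge F_0(u(\theta))$. For the reverse inequality, fix a group and suppose that $V_\ell=\sum_j\theta_{\ell j}(1-\theta_{\ell j})\ge2$ at every level. Start with $r_0=0$. Given a centered variable $r_{\ell-1}\in[-1,1]$, set
$$p_{\ell j}=\theta_{\ell j}-\frac{2r_{\ell-1}}{V_\ell}\,\theta_{\ell j}(1-\theta_{\ell j})\in[0,1].$$
By systematic sampling (Madow, 1949), draw binary $Y_{\ell j}$ with conditional means $p_{\ell j}$ and $|\sum_j(Y_{\ell j}-p_{\ell j})|\le1$. Put
$$r_\ell=\sum_j(Y_{\ell j}-p_{\ell j})=2r_{\ell-1}+\sum_j(Y_{\ell j}-\theta_{\ell j}).$$
Then $r_\ell$ is centered, $|r_\ell|\le1$, and $EY_{\ell j}=\theta_{\ell j}$. Unrolling the recursion gives $r_L=2^Lh\,(u_g(Y)-u_g(\theta))$. If the condition on $V_\ell$ holds in every group, this coupling shows that
$$L_f(\theta)-F_0(u(\theta))\le4D2^{-L}\le4/k.$$
Under $\mathcal B$ we have $EV_\ell=3h/14$. By Hoeffding's inequality, the condition fails somewhere with probability at most $k^{-4}$. The difference never exceeds $4k$, which completes the proof. ∎

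**Theorem 3.** Consider $k\ge2$ binary arms with $n\ge7$ units each. Let $d=2k$, $\tau=7/n$ and $1\le p\le2$.

1. There is a function $F$ of the form (1) such that every estimator $T$ satisfies
$$\sup_{\Pi\in\mathcal P(\tau)}\|T-F(\theta)\|_p\ge c\,\sigma\bigl(1+\Psi_p(\tau,d)\bigr).$$
2. If $n=o(d^{3/5})$, there are functions $F$ of the form (1) such that, for every sequence of estimators and every fixed $z>0$,
$$\inf_{\Pi\in\mathcal P(\tau)}P\bigl(|T-F(\theta)|\le z\sigma\bigr)\to0.$$
3. In both statements, $F$ can be taken to be the sharp bound $L_f$ of a benefit function if $d$ is replaced by $d/\log^3d$.

*Proof.* Use single-arm groups for parts 1 and 2, and the grouping of Lemma 4 for part 3. It suffices to prove the claims with $(1/n,\lambda)$ in place of $(\tau,d)$, under a mixture of laws in $\mathcal B$.

*Reduction.* Suppose $\lambda\ge n$, $G$ is $2$-Lipschitz in each coordinate, and $G+Q$ is convex. For $k\ge C$ there is an $F$ of the required type with
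$$\sigma\le2\sqrt{\lambda/n},\qquad\|F-G-Q\|_2\le\sqrt{\lambda/n}.$$
For single-arm groups, take the maximum of sufficiently many tangent planes of $G+Q$. For part 3, use Lemma 4.

The quadratic $Q$ is easy to estimate. Let $U_{gt}$ be the value of $u_g$ at the vector of $t$-th outcomes of the arms. Let $\hat Q$ be twice the sum over $g$ of the average of $U_{gt}U_{gt'}$ over $t\ne t'$. Given $\theta$, it is unbiased for $Q$. Since $|U_{gt}|\le\frac12$ and $\operatorname{Var}_\theta U_{gt}\le\omega/4$, we have $\operatorname{Var}_\theta(U_{g1}U_{g2})\le\omega/8$. The variance bound for U-statistics gives $\operatorname{Var}_\theta\hat Q\le4D(2/n)(\omega/8)=\lambda/n$. Hence $T'=T-\hat Q$ satisfies
$$\|(T'-G)-(T-F)\|_2\le2\sqrt{\lambda/n}.\tag{13}$$

*Mean error.* Put $\Psi=\Psi_p(1/n,\lambda)$, and let $C_0$ be a large constant. Suppose $\Psi\ge C_0$. Since $\Psi\le\min\{\sqrt{\lambda/n},\lambda^{3/4}/n\}$, we have $\lambda/n\ge\max\{C_0^2,C_0\lambda^{1/4}\}$. Lemma 3 applies, and with (13) it gives
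$$\|T-F\|_p\ge\sqrt{\lambda/n}\,(c\Psi-2)\ge c'\sigma(1+\Psi).$$

If $\Psi<C_0$, take $F(\theta)=\theta_1$. This is $L_f$ for $f(y)=y_1$, and $\sigma=1/(2\sqrt n)$. Under a $\operatorname{Beta}(3,4)$ prior, the observed frequency lies in $[\frac14,\frac34]$ with probability at least $c$. On that event the posterior density is at most $C\sqrt n$. Every estimator therefore has mean absolute error at least $c\sigma$.

*Fixed confidence.* If $n=o(\lambda^{3/5})$, we can choose a multiple $\lambda'$ of $\omega$ with
$$\sqrt{\lambda n}\ll\lambda'\ll\min\{\lambda,\lambda^2/n^2\}.$$
Form $\lfloor\lambda/\lambda'\rfloor$ blocks of $\lambda'/\omega$ groups. Eventually $\lambda'/n\ge\lambda^{1/5}$, so Lemma 3 supplies a function $G_b$ and a prior for each block. Use these priors independently, give the remaining arms $\operatorname{Beta}(3,4)$ priors, and put $G=\sum_bG_b$.

Let $\eta=c\lambda'/n$ be the error level in Lemma 3, and define
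$$\rho_b=1-\sup_tP(t\le G_b\le t+\eta\mid N).$$
Applying Lemma 3 to the midpoint of a nearly optimal interval gives $E\rho_b\ge c\min\{1,\sqrt{\lambda'}/n\}$. The $\rho_b$ are independent and lie in $[0,1]$, and our choice of $\lambda'$ makes $\sum_bE\rho_b\to\infty$. Hence $\sum_b\rho_b\to\infty$ in probability.

The $G_b$ are independent given the data, so (F4) gives $P(|T'-G|\le\eta/2)\to0$ for every estimator $T'$. Since $\eta\gg\sqrt{\lambda/n}\ge\sigma/2$, the claim follows from (13). ∎

## 4 Examples

**The PNS upper bound.** Take two experimental arms of size $m/2$ and an observational sample of size $n$. For the upper bound on the probability of necessity and sufficiency (PNS), Definition 1 gives $\sigma^2=1/m+1/(4n)$. This is the variance behind the sample size $m=n=1921$ in Cheng et al. (2026). Thus $\sigma$ is the benchmark that they use.

**Many treatments.** Take $k$ binary arms with total size $m=kn$ and $\tau=7/n$. The table lists the total sample size at which each guarantee holds for all functions (1) and all laws in $\mathcal P(\tau)$. It follows from Theorems 1–3 and Remark 1.

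| Guarantee | Sufficient | Fails for some $F$ |
|---|---|---|
| Plug-in estimator, mean absolute error $O(\sigma)$ | $m\gtrsim k^2$ | $m\ll k^2$ |
| Best estimator, root mean square error $O(\sigma)$ | $m\gtrsim k^{7/4}$ | $m\ll k^{7/4}$ |
| Best estimator, mean absolute error $O(\sigma)$ | $m\gtrsim k^{5/3}$ | $m\ll k^{5/3}$ |
| Best estimator, margin $z_{1-\alpha/2}\sigma$ at asymptotic level $1-\alpha$ | $m\gg k^{5/3}$ | $m\ll k^{8/5}$ |

The exponents in the last three rows lie strictly between the exponent $3/2$ that Lin et al. (2024) obtain under smoothness and the plug-in exponent $2$.

## 5 Discussion

Our guarantees average over the perturbation and do not hold at every fixed population. They extend to all mixtures of laws in $\mathcal P(\tau)$. A perturbed $\theta$ may violate the constraints that link experimental and observational probabilities. If those constraints hold with probability $\rho$, conditioning on them multiplies our bounds on error probabilities and $p$-th moments by at most $1/\rho$. The assumption $\beta_{si}\ge3$ keeps the perturbation regular at the boundary, and our proofs do not cover the uniform law on a simplex.

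Bounds on the probability of necessity and the probability of sufficiency are ratios $F(\theta)/h\in[0,1]$, where $h$ is an observational probability. If $\hat h>0$ is its empirical value, then $T_q/\hat h$ clipped to $[0,1]$ has error at most $(|T_q-F(\theta)|+|\hat h-h|)/h$. Theorem 1 therefore also controls these ratios when $h$ is bounded away from zero.

The lower bounds use specially constructed functions and many arms. They limit any general sample size rule, but a particular PoC may be much easier to estimate. We have not determined the threshold at a fixed confidence level: it lies between $1/\tau=d^{3/5}$ and $1/\tau=d^{2/3}$. We also do not know whether the logarithmic loss in Theorem 3(3) is necessary.

## 6 Conclusion

We gave a quantitative form to the claim that delta-method sample sizes for PoC bounds are adequate in most populations. Under the Dirichlet perturbations of Definition 2, the claim holds for any number of affine pieces once the samples are large enough relative to the dimension. A bias-corrected Bayesian bootstrap reaches delta-method accuracy at $1/\tau\asymp d^{2/3}$ in mean absolute error and at $1/\tau\asymp d^{3/4}$ in root mean square error. Over all finite maxima of affine functions, no estimator improves either exponent.

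## A Appendix

Each calculation concerns one sample. We drop its index, except in $d_s$ and $\tau_s$.

### A.1 Calculation of the remainder in Lemma 1

The posterior variance of $\theta_i'$ is at most $(N_i+\beta_i)/(n+\kappa)^2$, and $1+\tau_s=(n+\kappa)/n$. Hence
$$E[r_i^2\mid N]\le\frac{\beta_i^2}{n^2(N_i+\beta_i)}.$$
Computing $E[1/\theta_i]$ from the prior and from the posterior gives
$$\frac{\kappa-1}{\beta_i-1}=E\,\frac{n+\kappa-1}{N_i+\beta_i-1},\qquad\text{so}\qquad E\,\frac1{N_i+\beta_i}\le\frac{\tau_s}{\beta_i-1}.$$
Since $\beta_i\ge3$, we obtain $Er_i^2\le\frac32\tau_s\beta_i/n^2$. Therefore
$$nE|r|_1^2\le nd_s\sum_iEr_i^2\le\tfrac32\tau_s^2d_s.$$

### A.2 Calculation of the Hellinger distance in Lemma 2

Let $\pi$ be the $\operatorname{Dir}(\beta)$ density, extended by zero to the affine hull of the simplex. Since $\beta_i\ge3$, the function $\sqrt\pi$ is Lipschitz with compact support. The operators
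$$\mathcal U_tg(x)=e^{-t(d_s-1)/2}\,g\bigl(\theta^\circ+e^{-t}(x-\theta^\circ)\bigr)$$
form a unitary group on $L^2$. The stretched law has square-root density $\mathcal U_t\sqrt\pi$ with $t=\log(1+q\tau_s)\le q\tau$. The derivative of $\mathcal U_t\sqrt\pi$ at $t=0$ is $-\frac12Z\sqrt\pi$, where
$$Z=d_s-1+(x-\theta^\circ)^\top\nabla\log\pi(x)=\kappa-1-\sum_i\theta_i^\circ X_i,\qquad X_i=\frac{\beta_i-1}{x_i}.$$
Under $\pi$, for $i\ne l$,
$$EX_i=\kappa-1,\qquad EX_iX_l=(\kappa-1)(\kappa-2),\qquad EX_i^2=(\kappa-1)(\kappa-2)\Bigl(1+\frac1{\beta_i-2}\Bigr).$$
Consequently,
$$EZ^2\le\sum_i\frac{\beta_i^2}{\beta_i-2}-(\kappa-1)=1+\sum_i\Bigl(2+\frac4{\beta_i-2}\Bigr)\le7d_s.$$
By unitarity,
$$\int(\mathcal U_t\sqrt\pi-\sqrt\pi)^2\le\tfrac14t^2EZ^2\le2q^2\tau^2d_s.$$
Squared Hellinger distance is subadditive over products, so summing over samples gives $2q^2\tau^2d$.

### A.3 Calculation of the posterior mass of $K$ in Theorem 2

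Put $\beta_i'=N_i+\beta_i\ge3$, $\kappa'=n+\kappa$ and
$$\chi^2=\sum_i\frac{(\theta_i'-\nu_i)^2}{\nu_i}=\sum_i\frac{\theta_i'^2}{\nu_i}-1.$$
Then
$$1+E[\chi^2\mid N]=\frac{\kappa'-d_s}{\kappa'(\kappa'+1)}\sum_i\frac{\beta_i'(\beta_i'+1)}{\beta_i'-1}\le\frac{(\kappa'-d_s)(\kappa'+3d_s)}{\kappa'^2}\le1+\frac{2d_s}{\kappa'}\le1+\tau.$$
The posterior is log-concave and $\chi$ is a norm of $\theta'-\nu$. By (F2) and Markov's inequality, $P(\chi^2>\gamma\mid N)\le C\tau^2/\gamma^2$. There are at most $d$ samples, so a union bound gives $P(\theta'\notin K\mid N)\le C\tau^2d/\gamma^2$.
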